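# The cost in counts of optimal pure state estimation with null measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A null measurement is tuned so that one outcome almost always occurs. We ask how many other outcomes, or counts, are needed to approach the Holevo bound. We consider a fixed smooth finite-dimensional pure state model with quadratic loss, adaptive measurements on $n$ separate copies, and the minimax risk over a neighbourhood of radius $n^{-1/3}$. The answer depends on whether the model is coherent, that is, whether its tangent space is a complex subspace.

For a non-coherent model and a budget of $K$ expected counts, with $\log n\ll K\ll n^{1/3}$, the least relative excess over the bound is of order $1/K$. We find the exact constant whenever the quantum Cramér-Rao bound is achievable. For one parameter the relative excess is asymptotic to $1/(8K)$. For a coherent model, $O(\log^2 n)$ expected counts give relative excess $O(n^{-1/3})$. The scheme that achieves this moves the reference state around a polygon, one vertex per count.

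## I. Introduction and main results

Many precision experiments compare an unknown state with a reference and record only the events in which the two are found to differ. Girotti, Godley and Guţă [1] analysed such null measurements for $n$ copies of a pure state. They showed that using a good preliminary estimate as the reference can fail, because deviations of opposite sign give the same statistics. They also showed that a slightly displaced reference removes the problem, and that the resulting displaced-null measurements attain the Holevo bound asymptotically.

Displacement produces additional non-null outcomes. For a small $\epsilon>0$, the qubit scheme of [1] records of order $n^{1-\epsilon}$ of them in its preliminary stage and $n^{6\epsilon}$ in its main stage. Here we determine how far these numbers can be reduced, allowing arbitrary single-copy measurements and unlimited feedback.

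### Counts as a resource

We call a non-null outcome a *count*. If copy $t$ of $\psi$ is tested against a reference $\phi_t$, the expected number of counts is
$$
\sum_{t=1}^n\mathbb E\big[1-|\langle\phi_t|\psi\rangle|^2\big].
$$
This is the total squared displacement of the references from the true state. In an optical setting it corresponds to the light reaching the dark port.

Lumbreras, Terekhov and Tomamichel [2] study the same quantity under the name regret. For qubits they obtain regret $O(\log^2n)$ with infidelity $1/n$ up to logarithms, and they prove that regret of order $\log n$ is unavoidable. Reference [3] extends the upper bound to qudits, and the order $d^2\log n$ has been announced for two-outcome projective measurements [4]. These results concern the rate of the estimation error. Our question concerns its optimal constant and the correction to it. Corrections without a constraint on counts are considered in [5].

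### The inverse count law

Let $H$ be the Holevo bound, and let $\mathcal E_n(K)$ be the least excess over $H$ of the rescaled local minimax risk with $K$ expected counts. Section II gives the precise definition.

Theorems 1 and 2 show that for $\log n\ll K\ll n^{1/3}$ every non-coherent model has $\mathcal E_n(K)\asymp1/K$. If the quantum Cramér-Rao bound (QCRB) is achievable, then in this range
$$
\mathcal E_n(K)=\frac{1+o(1)}{8K}\Big(\operatorname{Tr}\sqrt{F^{-1/2}WF^{-1/2}}\Big)^2, \tag{1}
$$
where $F$ is the quantum Fisher information and $W$ is the weight matrix. The optimum is reached by a sequence of displaced-null measurements. No other adaptive single-copy scheme improves on it at this order.

### Coherent models and polygon feedback

Coherent models [6,7] include the completely unknown pure state. Theorem 3 shows that for every coherent model and every $W>0$, excess $O(n^{-1/3})$ costs only $O(\log^2n)$ expected counts.

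Consequently, for any fixed $0<a<1/3$, excess $n^{-a}$ can be reached with polylogarithmically many counts **if and only if the model is coherent**. For all other models the number of counts needed is of order $n^a$.

Section II sets up the problem and Section III gives the lower bound. Sections IV and V describe the two constructions. Section V also removes the locality assumption for two examples from [1]. The longer proofs are in the appendices.

## II. The Holevo bound and schemes with a count budget

Let $\psi_\theta\in\mathbb C^d$ be unit vectors depending smoothly on $\theta$ near $0\in\mathbb R^m$. We choose the phase so that $\langle\psi_0|\partial_j\psi_0\rangle=0$, and assume that
$$
F_{ij}=4\operatorname{Re}\langle\partial_i\psi_0|\partial_j\psi_0\rangle
$$
is invertible. The loss is $(\hat\theta-\theta)^TW(\hat\theta-\theta)$ with $W>0$. After a linear change of parameters, we take $W=\mathbf 1$.

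The tangent space $\mathcal T$ is the real span of the vectors $\partial_j\psi_0$. The model is *coherent* if $i\mathcal T=\mathcal T$. It is *compatible* if all inner products in $\mathcal T$ are real, which is the condition for achieving the QCRB. Every one-parameter model is compatible, and no compatible model is coherent.

*Schemes.* A scheme measures the copies one at a time and returns an estimate $\hat\theta$. Each measurement is a POVM $\{M_x\}$ with finitely many outcomes, chosen using the earlier outcomes and a finite random seed. One outcome is labelled $0$ in advance, and $N$ is the total number of outcomes different from $0$.

The lower bounds below allow any $M_0$. All constructions are *null schemes*, in which $M_0$ projects onto a reference vector of the system and, if needed, an ancilla.

Set $r=n^{-1/3}$ and $B_n=\{|\theta|\le r\}$. We define
$$
\mathcal E_n(K)=\inf\ \sup_{\theta\in B_n}n\,\mathbb E_\theta|\hat\theta-\theta|^2-H,
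$$
where $H$ is the Holevo bound at $0$ and the infimum is over schemes with $\mathbb E_\theta N\le K$ throughout $B_n$. Constants denoted by $C$ may depend on the model. For matrices, $|\cdot|$ is the Hilbert-Schmidt norm.

*The optimal covariance.* We use Matsumoto's theorem [7]: for a pure state model, $H$ is the minimum of $\operatorname{Tr}I_M(0)^{-1}$ over single-copy measurements $M$, where $I_M$ is the classical Fisher information. The minimum is attained by a projective measurement on a finite-dimensional enlargement of the system.

Let $V^{-1}$ be the information of a minimiser, so that $H=\operatorname{Tr}V$, and put
$$
\gamma=\operatorname{Tr}V-\tfrac12\operatorname{Tr}(V^2F).
$$

**Lemma 1.**

(a) *Every POVM satisfies $\operatorname{Tr}(V^2I_M(\theta))\le H+C|\theta|$ near $0$.*

(b) *In an enlarged space there are orthonormal vectors $e_1,\dots,e_m\perp\psi_0$ whose complex span contains $\mathcal T$, with $2\operatorname{Re}\langle e_j|\partial_k\psi_0\rangle=(V^{-1/2})_{jk}$. For a compatible model, $V=F^{-1}$ and these inner products can be taken real.*

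(c) *If the model is not coherent, then $\gamma>0$.*

Appendix A contains the proof. Part (a) is a form of Gill's dual Holevo bound [8].

## III. Why non-coherent models need many counts

The quantity $\gamma$ has a simple interpretation. Each null outcome of a nearly null measurement contributes at most about $F/2$ to the curvature of the log-likelihood. The rest of the required curvature, measured by $\gamma$, must come from the counts. It therefore inherits their shot noise. The following theorem shows that feedback cannot remove the resulting loss.

**Theorem 1.** *Suppose the model is not coherent, and let $K=K_n\to\infty$ with $K=o(n^{1/3})$. Then*
$$
\liminf_{n\to\infty}K\mathcal E_n(K)\ge\frac{\gamma^2}{2H}>0 .
$$
*If the model is compatible, then*
$$
\liminf_{n\to\infty}K\mathcal E_n(K)\ge\tfrac18\big(\operatorname{Tr}F^{-1/2}\big)^2 .
$$

The proof, in Appendix B, uses a van Trees inequality whose weight depends on the data. Such inequalities go back to Bobrovsky, Mayer-Wolf and Zakai [9]. Our weight is built from the compensated count process. The relation between fluctuating curvature and second-order loss is familiar from Efron's work on classical models [10].

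Since $\mathcal E_n(K)$ is non-increasing in $K$, and $K_n$ may diverge arbitrarily slowly, the theorem also gives $\liminf_n\mathcal E_n(K)>0$ for every fixed $K$.

The loss is not caused by the initial search for the parameter. The proof works for any radius $r$ with $r+1/(nr^2)=o(1/K)$, which includes neighbourhoods only slightly wider than $\sqrt{K/n}$.

## IV. Displaced-null schemes with optimal use of counts

### A. A measurement with separately controlled modes

We use a variant of the measurement in [1] for which the count probabilities are exactly quadratic in the displacement. Given orthonormal vectors $e_1,\dots,e_l\perp\psi_0$, put
$$
z_j=\frac{\langle e_j|\psi\rangle}{\langle\psi_0|\psi\rangle},
$$
and let $\psi^{\rm out}$ be the component of $\psi$ orthogonal to $\psi_0,e_1,\dots,e_l$.

**Lemma 2.** *Fix $b>0$. For each $\beta\in\mathbb C^l$ with $|\beta|\le b$ there is a null measurement with outcomes $0,1,\dots,l,*$ such that*
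$$
p_j=\lambda|z_j-\beta_j|^2\quad(1\le j\le l),\qquad \lambda=\frac{|\langle\psi_0|\psi\rangle|^2}{1+b^2},
$$
*and $1-p_0\le|z-\beta|^2+\|\psi^{\rm out}\|^2$.*

*Proof.* Let $M_0$ project onto $\phi=\psi_0+\sum_j\beta_je_j$. The vectors $v_j=e_j-\bar\beta_j\psi_0$ are orthogonal to $\phi$, and their Gram matrix is $\mathbf 1+\beta\beta^*$. Hence the operators $M_j=|v_j\rangle\langle v_j|/(1+b^2)$ sum to at most $\mathbf 1-M_0$. Let $M_*$ be the remainder. The formula for $p_j$ is immediate, and $1-p_0\le\|\psi-\langle\psi_0|\psi\rangle\phi\|^2$. ∎

We call outcome $j$ a count *in mode $j$*. On $B_n$ we take $b=n^{-1/4}$ and use vectors whose complex span contains $\mathcal T$. Then $\|\psi_\theta^{\rm out}\|=O(r^2)$, so
$$
\lambda=1-O(n^{-1/2}),\qquad \mathbb E_\theta N\le\sum_{t=1}^n\mathbb E_\theta|z-\beta_t|^2+o(1). \tag{2}
$$

### B. Attaining the lower bound

**Theorem 2.** *Suppose $K/\log n\to\infty$ and $K=o(n^{1/3})$. For every model, null schemes achieve $\mathcal E_n(K)\le C/K$ for large $n$. For a compatible model, they achieve*
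$$
\lim_{n\to\infty}K\mathcal E_n(K)=\tfrac18\big(\operatorname{Tr}F^{-1/2}\big)^2 .
$$

Undoing the change of parameters gives (1).

The scheme, analysed in Appendix C, starts with stages of doubling length. Each uses two opposite displacements, as in [2,3]. The data from all stages enter the final estimate.

For a compatible model, most copies are then measured with one fixed displacement. Its counts are divided among the eigendirections of $F^{-1}$ in proportion to the square roots of the eigenvalues. The estimator uses $\sqrt{N_j+1/4}$, where $N_j$ is the number of counts in mode $j$.

## V. Approaching the Holevo bound with polylogarithmically many counts

### A. Polygon feedback

Consider one mode with unknown amplitude $z\in\mathbb C$. Let $\xi_t$ be the indicator of a count on copy $t$, which has conditional probability $p_t=\lambda|z-\beta_t|^2$. For any feedback rule with $p_t>0$,
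$$
U=\sum_t(\beta_t-z)\Big(1-\frac{\xi_t}{p_t}\Big)=\sum_t(\beta_t-z)-\frac1\lambda\,\overline{\sum_{\rm counts}\frac1{\beta_t-z}} \tag{3}
$$
is a martingale with variance close to $1$ per copy. If the last sum vanished, the time average of the displacement would estimate $z$ with mean square error close to $1/n$. This is the Holevo bound for one complex amplitude.

The times of the counts are random, but their positions can be prescribed. A *polygon round* with centre $c$ and radius $R$ visits the $k$ points $c+Re^{2\pi i\ell/k}$ in turn, staying at each until a count occurs. With $\zeta=(z-c)/R$, such a round contributes
$$
\sum_{\rm counts}\frac1{\beta_t-z}=\frac kR\,\frac{\zeta^{k-1}}{1-\zeta^k}. \tag{4}
$$
This is exponentially small in $k$ when $z$ lies well inside the polygon, like the electric field inside a ring of equal line charges.

Advancing a displacement after each count is an idea from Bondurant's receiver for phase-shift keying [11]. There the vertices are candidate signals. Here they surround an unknown continuous amplitude.

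**Theorem 3.** *For every coherent model and every $W>0$, there are a constant $C$ and null schemes such that, for large $n$ and all $\theta\in B_n$,*
$$
\mathbb E_\theta N\le C\log^2n,\qquad n\,\mathbb E_\theta|\hat\theta-\theta|^2\le H+Cn^{-1/3}.
$$

Appendix D contains the proof. A general weight requires unequal precision in the two quadratures. We obtain it by adding counts along one axis and cancelling their unwanted contribution to (3) with a deformed polygon.

### B. Estimation without prior localisation

Polygon rounds also locate the state cheaply. This gives global results for two of the main examples in [1].

**Proposition 1.**

(a) *Let $\psi_\theta=\cos\theta|0\rangle+\sin\theta|1\rangle$ with $|\theta|<\pi/8$, and let $\log^2n\ll K\ll n^{1/3}/\log n$. Among schemes with $\mathbb E_\theta N\le K$ for all $\theta$, the minimax mean square error is*
$$
\frac1{4n}\Big(1+\frac{1+o(1)}{8K}\Big).
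$$

(b) *For each fixed $d$ there are null schemes such that, uniformly over unit vectors $\psi\in\mathbb C^d$,*
$$
\mathbb EN=O(\log^2n),\qquad n\,\mathbb E\big[1-|\langle\hat\psi|\psi\rangle|^2\big]\le d-1+O(n^{-1/3}\log n).
$$

The proof is in Appendix E. For example, reaching relative excess $n^{-1/4}$ takes of order $n^{1/4}$ counts for a qubit on a known circle. For a completely unknown qubit, the same relative excess over its own bound takes $O(\log^2n)$ counts.

## VI. Conclusions and outlook

For budgets $\log n\ll K\ll n^{1/3}$, displaced-null measurements make optimal use of counts in every non-coherent pure state model. This holds up to a constant factor in general, and with the exact constant when the QCRB is achievable. In coherent models, feedback after each count gives a polynomially small excess with only $O(\log^2n)$ counts.

We have not found the exact constant for models that are neither compatible nor coherent. We also do not know whether $\log^2n$ in Proposition 1(b) can be lowered to the order $\log n$ that is necessary by [2]. The exponent $1/3$ comes from working in a fixed chart and has not been optimised. All results assume ideal detectors. Since polygon feedback responds to individual counts, its tolerance to dark counts is a natural next question.

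## Appendix A: Proof of Lemma 1

Let $\{f_k\}$ be an orthonormal basis of $\psi_0^\perp$, possibly in an enlarged space. Choose an orthonormal basis of real combinations of $\psi_0$ and the $f_k$, each having nonzero overlap with $\psi_0$. Measuring in it gives
$$
I_M(0)_{ij}=4\sum_k\operatorname{Re}\langle f_k|\partial_i\psi_0\rangle\operatorname{Re}\langle f_k|\partial_j\psi_0\rangle. \tag{A1}
$$

(a) Choosing randomly between $M$ and a minimiser gives the information $(1-\epsilon)V^{-1}+\epsilon I_M(0)$. The trace of its inverse has nonnegative derivative at $\epsilon=0$. This says $\operatorname{Tr}(V^2I_M(0))\le H$.

For general $\theta$, apply a unitary within $C|\theta|$ of the identity that sends $\psi_\theta$ to $\psi_0$. It sends $\partial_j\psi_\theta$ to $\partial_j\psi_0+O(|\theta|)$. For a fixed state and POVM, $\sqrt{\operatorname{Tr}(V^2I_M)}$ is a seminorm of the derivative vectors. By Cauchy-Schwarz, this seminorm is bounded uniformly in the POVM. The claim follows from the triangle inequality.

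(b) Take a projective minimiser with scores $s_x=\nabla\log p_x(0)$, and put
$$
e_j=\sum_{x:\,p_x(0)>0}(V^{1/2}s_x)_jM_x\psi_0 .
$$
The identities $\sum p_xs_x=0$ and $\sum p_xs_xs_x^T=V^{-1}$ give orthogonality to $\psi_0$, orthonormality and the stated inner products.

Suppose $\mathcal T$ were not contained in the span of the $e_j$. Some unit vector $f\perp\psi_0,e_1,\dots,e_m$ would then have $\operatorname{Re}\langle f|\partial_i\psi_0\rangle\ne0$ for some $i$. Formula (A1) would give $I_M\ge V^{-1}$ with $I_M\ne V^{-1}$, contradicting minimality.

In the compatible case, take $e_j=2\sum_k(F^{-1/2})_{jk}\partial_k\psi_0$. Then (A1) attains the upper bound $I_M\le F$.

(c) Put $y_i=\sum_jV_{ij}\partial_j\psi_0$ and $\kappa(f)=\sum_i\langle f|y_i\rangle^2$. Part (a) and (A1) give
$$
H\ge4\sum_{i,k}(\operatorname{Re}\langle f_k|y_i\rangle)^2=\tfrac12\operatorname{Tr}(V^2F)+2\sum_k\operatorname{Re}\kappa(f_k).
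$$
Adjusting the phases of the $f_k$ yields $\gamma\ge2\sum_k|\kappa(f_k)|$.

If $i\mathcal T\ne\mathcal T$, choose $f_1\in\mathcal T+i\mathcal T$ orthogonal to $\mathcal T$ for the real inner product. The numbers $\langle f_1|y_i\rangle$ are imaginary and not all zero. Hence $\kappa(f_1)\neq0$. ∎

## Appendix B: Proof of Theorem 1 on the necessity of counts

Fix a scheme with budget $K$. It has finitely many histories, so adding a little uniform noise to each POVM changes its risk and expected counts arbitrarily little. We may therefore assume that all outcome probabilities are positive and that $\mathbb E_\theta N\le K+1$.

Give $\theta$ the prior density $\pi\propto(1-|\theta|^2/r^2)^4$ on $B_n$, and write $\mathbb E$ for the joint expectation. It suffices to bound $\mathcal R=n\mathbb E|\hat\theta-\theta|^2$ from below. All error terms below are uniform over schemes.

### 1. Bounds for one copy

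For the POVM used at step $t$, define
$$
q_t=1-p_0,\qquad I_x=\frac{\nabla p_x\nabla p_x^T}{p_x},\qquad \mathcal I_t=\sum_xI_x,
$$
$$
F_x(\theta)_{ij}=4\operatorname{Re}\langle\partial_i\psi_\theta|M_x|\partial_j\psi_\theta\rangle,\qquad F_x=F_x(0).
$$
We suppress the step index on quantities labelled by $x$. Note that $\sum_xF_x=F$ and $\sum_t\mathbb Eq_t\le K+1$.

We have $\nabla^2p_x=\frac12F_x(\theta)+2\operatorname{Re}\langle\psi_\theta|M_x|\nabla^2\psi_\theta\rangle$. Cauchy-Schwarz gives
$$
\begin{gathered}
I_x\le F_x(\theta),\qquad \sum_x|F_x(\theta)-F_x|\le Cr,\qquad\sum_{x\ne0}|\nabla p_x|\le C\sqrt{q_t},\\
\sum_{x\ne0}|\nabla^2p_x-\tfrac12F_x|\le C(r+\sqrt{q_t}),\qquad |I_0|\le Cq_t .
\end{gathered}\tag{B1}
$$
For the last bound, use $\nabla p_0=2\operatorname{Re}\langle\psi_\theta|(M_0-p_0)|\nabla\psi_\theta\rangle$ and $\|(M_0-p_0)\psi_\theta\|^2\le p_0q_t$.

Let $X_t$ be the outcome, and put $J_t=-\nabla^2\log p_{X_t}$. Since $-p_x\nabla^2\log p_x=I_x-\nabla^2p_x$,
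$$
\mathbb E_\theta[J_t\mid\text{past}]=\mathcal I_t,\qquad\mathbb E_\theta[\,|J_t|\mid\text{past}]\le C. \tag{B2}
$$

### 2. A weighted van Trees inequality

Let $P$ be the joint density of $\theta$ and the data, and put
$$
J=-\nabla^2\log P=-\nabla^2\log\pi+\sum_tJ_t .
$$
Let $Q$ be a real matrix depending on the data and smoothly on $\theta$. Set $\Phi_i=P^{-1}\sum_j\partial_j(Q_{ij}P)$.

Integration by parts gives $\mathbb E[(\hat\theta-\theta)\cdot\Phi]=\mathbb E\operatorname{Tr}Q$ and $\mathbb E|\Phi|^2=-\sum_{i,k}\mathbb E[Q_{ik}\partial_k\Phi_i]$. Expanding the derivative and integrating by parts again gives
$$
\mathbb E|\Phi|^2=\mathbb E\operatorname{Tr}(Q^TQJ)+\mathbb E\mathcal D(Q),\qquad\mathcal D(Q)=\sum_{i,j,k}\partial_jQ_{ik}\,\partial_kQ_{ij}.
$$
The boundary terms vanish by the choice of $\pi$. From $\mathbb E|n(\hat\theta-\theta)-\Phi|^2\ge0$ we obtain
$$
\mathcal R\ge2\mathbb E\operatorname{Tr}Q-\tfrac1n\mathbb E\operatorname{Tr}(Q^TQJ)-\tfrac1n\mathbb E\mathcal D(Q). \tag{B3}
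$$

### 3. The weight

Let $L=\lceil K^{5/4}\rceil$, and let $\chi_t$ indicate that fewer than $L$ counts occurred before step $t$. At each step choose real matrices $A_x$, depending on the past but not on $\theta$, with $A_0=0$ and $|A_x|\le C\chi_t/K$. Define
$$
h_t=\sum_{s\le t}\Big(\sum_xp_xA_x-A_{X_s}\Big),\qquad h=h_n,\qquad Q=V+h-\tfrac12V^{-1}h^Th .
$$
For each $\theta$, the process $h_t$ is a martingale with mean zero.

Put $S=\sum_t\chi_tq_t$. Every tail of this sum has conditional expectation at most $L$, because at most $L$ counts occur while $\chi_t=1$. Expanding the square shows that every tail has conditional second moment at most $2L^2$.

The squared increments of $h$ are at most $CK^{-2}\chi_t(1_{X_t\ne0}+q_t)$. Burkholder's inequality bounds the fourth moment of a martingale by a constant times the second moment of its sum of squared increments. Hence, for $s\le t$,
$$
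\mathbb E_\theta\big[|h_t-h_s|^4\mid\text{history to }s\big]\le CL^2K^{-4}\le CK^{-3/2}. \tag{B4}
$$

We now estimate the remainders in (B3). By construction,
$$
Q^TQ=V^2+Vh+h^TV+O(|h|^3+|h|^4).
$$
Use $|h|\le|h_{t-1}|+C/K+|h-h_t|$ and condition successively. Then (B2) and (B4) give
$$
\mathbb E\big[(|h|^3+|h|^4)|J_t|\big]\le CK^{-9/8}.
$$
By (B1), $|\nabla h|^2\le CnS/K^2$. Therefore
$$
\tfrac1n\mathbb E|\mathcal D(Q)-\mathcal D(h)|\le CK^{-2}\,\mathbb E\big[(|h|+|h|^2)S\big]\le CK^{-9/8}.
$$
The prior contributes $O(1/(nr^2))$ to (B3), since $\mathbb E_\theta|Q|^2\le C$.

For the main terms, the martingale property gives
$$
\mathbb E[hJ_t]=\mathbb E\Big[h_{t-1}\mathcal I_t+\Big(\sum_xp_xA_x\Big)\mathcal I_t-\sum_xA_x(I_x-\nabla^2p_x)\Big].
$$
Averaged over $t$, the middle term is $O(1/n)$. Orthogonality of martingale increments also gives
$$
2\mathbb E\operatorname{Tr}Q=2H-\mathbb E\operatorname{Tr}(hV^{-1}h^T)\ge2H-\mathcal A,
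$$
where $\mathcal A=\mathbb E\sum_{t,x}p_x\operatorname{Tr}(A_xV^{-1}A_x^T)$. Substituting in (B3),
$$
\mathcal R-H\ge\frac1n\sum_t\mathbb E\Gamma_t-\mathcal A-\frac1n\mathbb E\mathcal D(h)-o(1/K), \tag{B5}
$$
where
$$
\Gamma_t=H-\operatorname{Tr}(V^2\mathcal I_t)-2\operatorname{Tr}(Vh_{t-1}\mathcal I_t)+2\sum_{x\ne0}\operatorname{Tr}\big(VA_x(I_x-\nabla^2p_x)\big).
$$

We will choose $A_x$ proportional to a number $\mu>0$ of order $1/K$, and verify two estimates with constants $a_1,a_2>0$. The first is
$$
\mathbb E\Gamma_t\ge a_1\mu\,\mathbb E\chi_t+\mathbb E\big[\sigma_t(1-C|h_{t-1}|-C\mu)\big]-Cr-C\mu\,\mathbb E\sqrt{q_t}, \tag{B6}
$$
for some random variables $0\le\sigma_t\le C$. The second is
$$
\max\{\mathcal A,\ \mathbb E\mathcal D(h)/n\}\le(1+o(1))\,a_2\mu^2K. \tag{B7}
$$

These estimates suffice. For large $K$, the second term of (B6) is at least $-C\mathbb E|h_{t-1}|^4=-o(1/K)$. Also, $\mathbb E\chi_t\ge1-(K+1)/L\to1$ and $n^{-1}\sum_t\mathbb E\sqrt{q_t}\le\sqrt{(K+1)/n}$. Taking $\mu=a_1/(4a_2K)$ in (B5) gives
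$$
\mathcal R-H\ge\frac{a_1^2-o(1)}{8a_2K}. \tag{B8}
$$

### 4. Non-coherent models

Take $A_x=\mu\chi_tV$ for $x\ne0$. Then $h_t=\eta_tV$ for a scalar martingale $\eta_t$. By Lemma 1(a), we can set $\sigma_t=H+Cr-\operatorname{Tr}(V^2\mathcal I_t)\ge0$.

Since $\mathbb E\eta_{t-1}=0$, we have $-2\mathbb E\operatorname{Tr}(Vh_{t-1}\mathcal I_t)=2\mathbb E[\eta_{t-1}\sigma_t]$. By (B1),
$$
\sum_{x\ne0}\operatorname{Tr}\big(V^2(I_x-\nabla^2p_x)\big)\ge\gamma-\sigma_t-C(r+\sqrt{q_t}).
$$
This proves (B6) with $a_1=2\gamma$.

Next, $\mathcal A\le\mu^2H(K+1)$. By Cauchy-Schwarz,
$$
\mathcal D(h)=\mu^2\Big|\sum_t\chi_tV\nabla q_t\Big|^2\le\mu^2\Big(\sum_tq_t\Big)\sum_t\operatorname{Tr}(V^2\mathcal I_t).
$$
Thus (B7) holds with $a_2=H$, and (B8) gives the first claim.

### 5. Compatible models

Now $V=F^{-1}$. Put $\tilde F_x=V^{1/2}F_xV^{1/2}$, so that $\sum_x\tilde F_x=\mathbf 1$. Let $\Pi_x$ be the rank-one projection onto a top eigenvector of $\tilde F_x$. For $x\ne0$ take
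$$
A_x=\mu\chi_t\Pi_xV^{1/2}.
$$

Write $F(\theta)=\sum_xF_x(\theta)$, and set $\sigma_t=\operatorname{Tr}\big(V^2(F(\theta)-\mathcal I_t)\big)$. Since each $F_x(\theta)-I_x$ is positive semidefinite,
$$
\sigma_t\geq 0,\qquad |F(\theta)-\mathcal I_t|\le C\sigma_t,\qquad\sum_x|F_x-I_x|\le C(\sigma_t+r).
$$
Moreover, $H-\operatorname{Tr}(V^2\mathcal I_t)=\sigma_t+O(r)$ and $\mathbb E[h_{t-1}F(\theta)]=0$. These facts bound the first three terms of $\Gamma_t$.

The matrix $\Pi_x\tilde F_x$ is a best approximation to $\tilde F_x$ of rank at most one. Since $I_x$ also has rank at most one, $|\tilde F_x-\Pi_x\tilde F_x|\le C|F_x-I_x|$. In addition, $|F_0|\le C(\sigma_t+r+q_t)$. By (B1), the last term of $\Gamma_t$ is therefore
$$
\mu\chi_t\Big[\sum_{x\ne0}\operatorname{Tr}(V^{1/2}\Pi_x\tilde F_x)+O(\sigma_t+r+\sqrt{q_t})\Big]
=\mu\chi_t\big[\operatorname{Tr}V^{1/2}+O(\sigma_t+r+\sqrt{q_t})\big].
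$$
This proves (B6) with $a_1=\operatorname{Tr}V^{1/2}$.

We have $\mathcal A\le\mu^2(K+1)$. For the derivative term, put $(D_i)_{jk}=\partial_jh_{ik}$. Then
$$
\mathcal D(h)=\sum_i\operatorname{Tr}D_i^2\le\sum_i|V^{1/2}D_iV^{-1/2}|^2=\mu^2\sum_{i,k}\Big|\sum_{t,\,x\ne0}\chi_t(\Pi_x)_{ik}V^{1/2}\nabla p_x\Big|^2 .
$$
Since $\sum_tV^{1/2}\mathcal I_tV^{1/2}\le n(1+Cr)\mathbf 1$ and $|\Pi_x|=1$, Cauchy-Schwarz bounds this by $\mu^2n(1+Cr)\sum_tq_t$. Thus (B7) holds with $a_2=1$, and (B8) gives the second claim. ∎

## Appendix C: Proof of Theorem 2 on optimal displaced-null schemes

We first record a fact that is also used in Appendix D. It suffices to estimate any smooth function $y(\theta)=\theta+O(|\theta|^2)$. Indeed, we can project its estimate onto the ball of radius $2r$ and apply $y^{-1}$. This multiplies the error by at most $1+Cr$.

Rotate the parameters so that $V$ is diagonal, with entries $V_j$. Use the modes of Lemma 1(b), and put $u=\operatorname{Re}z$. Then $2V^{1/2}u=\theta+O(|\theta|^2)$, so it suffices to bound $\sum_j4nV_j\mathbb E(\hat u_j-u_j)^2$.

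On $B_n$ we have $z=u+iYu+O(r^2)$ for a fixed real matrix $Y$. For compatible models, $Y=0$. Given an estimate $\hat u$, we define its *centre* as the projection of $\hat u+iY\hat u$ onto a ball about $0$, of radius $Cr$, containing $z(B_n)$.

### 1. One stage

Fix a centre $c$, an even integer $\nu\le n$, and $\rho>0$ with $\nu\rho^2\ge1$. Measure $\nu/2$ copies at $\beta_j=c_j+\rho$ and $\nu/2$ copies at $\beta_j=c_j-\rho$. Let $N_j^\pm$ be the corresponding numbers of counts in mode $j$, and set
$$
\hat u_j=\operatorname{Re}c_j+\frac{N_j^--N_j^+}{2\nu\rho}.
$$
Put $w=z-c$. Conditionally on $c$, the bias is $(\lambda-1)\operatorname{Re}w_j=O(rn^{-1/2})$, and
$$
\operatorname{Var}\hat u_j\le\frac1{4\nu}\Big(1+\frac{|w|^2}{\rho^2}\Big),\qquad\mathbb E|\hat u-u|^6\le\frac C{\nu^3}\Big(1+\frac{|w|^6}{\rho^6}\Big). \tag{C1}
$$
The second bound uses $\mathbb E|Z-\mathbb EZ|^6\le C(1+\mathbb EZ)^3$ for a binomial variable $Z$.

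### 2. Doubling stages

Fix $\alpha\in(0,1]$, and put $n'=\lfloor\alpha n\rfloor$. Let $1\le K'=o(n^{1/3})$. Choose even stage lengths $\nu_i=2^i\nu_0$ for $0\le i\le \ell$, with $n^{2/3}/2\le\nu_0\le2n^{2/3}$ and $0\le n'-\sum_i\nu_i=O(n^{2/3})$. Set
$$
\nu_i\rho_i^2=k_*+2^{(i-\ell)/2}K',
$$
where $k_*$ is a large constant.

The first centre is $c_0=0$. Each later centre $c_i$ comes from the preceding stage. Leftover copies are measured at $\beta=0$, which costs $O(1)$ expected counts. All displacements are $o(n^{-1/4})$, so Lemma 2 applies.

Put $S_i=\nu_i^3\mathbb E|z-c_i|^6$. Then $S_0\le C$, and (C1) gives $S_{i+1}\le C(1+S_i/k_*^3)$. For large enough $k_*$, all the $S_i$ are bounded by one constant.

Let $\bar u$ be the average of the stage estimates with weights $\nu_i$. After their conditional biases are subtracted, the stage errors are martingale differences. Summing their variances gives the first bound below, and Minkowski's inequality gives the second:
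$$
4n'\,\mathbb E(\bar u_j-u_j)^2\le1+\frac C{K'}+O_\alpha(r),\qquad\mathbb E|\bar u-u|^6\le Cn'^{-3}. \tag{C2}
$$
By (2), the expected number of counts is at most $C_1(K'+\log n)$. The constants $C$ and $C_1$ do not depend on $\alpha$. Taking $\alpha=1$ and $K'=K/(2C_1)$ proves the first claim.

### 3. A square root estimator

The following calculation is of the type introduced by Anscombe [12]. Let $Z$ be binomial with success probability $p$ and mean $\Lambda\ge1$. Put $y=(Z+\frac14-\Lambda)/\Lambda$. Up to errors $O(p/\Lambda+\Lambda^{-3})$, the first four moments of $y$ are
$$
\frac1{4\Lambda},\qquad\frac1\Lambda+\frac1{16\Lambda^2},\qquad\frac7{4\Lambda^2},\qquad\frac3{\Lambda^2}.
$$
Also, $\mathbb E|y|^5=O(\Lambda^{-5/2})$. For all $y\ge-1$,
$$
\sqrt{1+y}=1+\frac y2-\frac{y^2}8+\frac{y^3}{16}-\frac{5y^4}{128}+O(|y|^5).
$$
Hence $\mathbb E\sqrt{1+y}=1-1/(64\Lambda^2)+O(p/\Lambda+\Lambda^{-5/2})$. For $\Delta=\sqrt{Z+1/4}-\sqrt\Lambda$ this gives
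$$
\mathbb E\Delta=O(p+\Lambda^{-3/2}),\qquad4\,\mathbb E\Delta^2=1+\frac1{8\Lambda}+O(p+\Lambda^{-3/2}). \tag{C3}
$$

### 4. Compatible models

Fix a small $\alpha$, and run the doubling stages with $K'=\sqrt\alpha K$. The centre $c$ of $\bar u$ is real. Measure the remaining $\nu=n-n'$ copies at
$$
\beta_j=c_j+\sqrt{K_j/\nu},\qquad K_j=(1-2C_1\sqrt\alpha)\,K\,\frac{\sqrt{V_j}}{\operatorname{Tr}V^{1/2}}.
$$
By (2) and (C2), this stage has at most $\sum_jK_j+O_\alpha(\sqrt K)$ expected counts. The total is therefore at most $K$ for large $n$. From the numbers $N_j$ of counts in this stage, define
$$
\tilde u_j=\beta_j-\sqrt{(N_j+1/4)/\nu}.
$$

Let $G$ be the event $\sqrt n|\bar u-u|\le K^{2/5}$. On $G$, the conditional mean $\Lambda_j$ of $N_j$ is asymptotic to $K_j$. Since $\operatorname{Im}z_j=O(r^2)$,
$$
\sqrt{\Lambda_j}=\sqrt\nu(\beta_j-u_j)+O\big(\sqrt{K/n}+nr^4/\sqrt K\big).
$$
The error is $o(1/K)$ because $K=o(n^{1/3})$. The count probability is also $o(1/K)$. On $G$, (C3) therefore shows that $2\sqrt\nu(\tilde u_j-u_j)$ has conditional mean $o(1/K)$ and conditional second moment $1+1/(8K_j)+o(1/K)$.

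Outside $G$, the conditional second moment is at most $C(K+n|\bar u-u|^2)$. By (C2),
$$
\mathbb P(G^c)=O_\alpha(K^{-12/5}),\qquad \mathbb E[n|\bar u-u|^2;G^c]=O_\alpha(K^{-8/5}).
$$
Thus $G^c$ contributes $o(1/K)$ to the rescaled square error. By Cauchy-Schwarz, it also contributes $o(1/K)$ to $n\mathbb E[(\bar u_j-u_j)(\tilde u_j-u_j)]$.

The combined estimate $\hat u=(n'\bar u+\nu\tilde u)/n$ now satisfies
$$
4n\,\mathbb E(\hat u_j-u_j)^2\le1+\frac1{8K_j}+\frac{C\sqrt\alpha}K+o(1/K).
$$
Multiply by $V_j$ and sum over $j$. Letting $n\to\infty$ and then $\alpha\to0$ gives $\limsup K\mathcal E_n(K)\le(\operatorname{Tr}V^{1/2})^2/8$. Theorem 1 gives the reverse inequality. ∎

## Appendix D: Proof of Theorem 3 on polygon feedback

### 1. Choice of modes

For $v=\sum_k\theta_k\partial_k\psi_0$, Lemma 1(b) gives
$$
\theta^TV^{-1}\theta=4\sum_j(\operatorname{Re}\langle e_j|v\rangle)^2=2\|v\|^2+2\operatorname{Re}\sum_j\langle e_j|v\rangle^2 .
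$$
The last sum is a complex quadratic form on the complex space $\mathcal T$. By the Takagi factorisation, it equals $\sum_js_j\langle f_j|v\rangle^2$ for some orthonormal basis $f_1,\dots,f_{m/2}$ of $\mathcal T$ and some $s_j\ge0$. Therefore
$$
\theta^TV^{-1}\theta=\sum_j\Big[2(1+s_j)(\operatorname{Re}\langle f_j|v\rangle)^2+2(1-s_j)(\operatorname{Im}\langle f_j|v\rangle)^2\Big]. \tag{D1}
$$
Since $V^{-1}>0$, each $s_j<1$.

We apply Lemma 2 with the modes $f_j$. Each displacement will depend only on the counts in its own mode. We can thus describe one mode at a time and drop the index $j$. Let $k=\lceil C_0\log n\rceil$, where the large constant $C_0$ is chosen last.

### 2. One round

Call a polygon round *valid* if $|z-c|\le R/8$.

**Lemma 3.** *Suppose $0.95\le\lambda\le1$. Except with probability exponentially small in $k$, a valid polygon round uses between $k/(2R^2)$ and $3k/(2R^2)$ copies, and its time-averaged displacement is within $R/16$ of $z$.*

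*Proof.* The waiting times $G_i$ at the vertices $\beta_i$ are independent and geometric, with means $1/(\lambda|\beta_i-z|^2)$. The variables $R^2G_i$ have means in $[0.79,1.38]$ and uniformly exponential tails. By Bernstein's inequality, a sum of $k$ such variables with bounded coefficients deviates from its mean by a fixed multiple of $k$ with exponentially small probability. This gives the bounds on the duration.

By (4), the mean of $\sum_iG_i(\beta_i-z)$ is $O(k8^{-k}/R)$. The same inequality shows that this sum has modulus at most $k/(32R)$, except with exponentially small probability. Dividing by the duration gives the second assertion. ∎

### 3. The three phases

Put $\delta=(1-s)/20$ and $R_*=\sqrt{k/(\delta n)}$.

*Phase 1: localisation.* Let $R_0$ be the smallest number of the form $2^iR_*$ that is at least $8\sup_{B_n}|z|$. Run polygon rounds with radii $R_0,R_0/2,\dots,2R_*$. The first centre is $0$. Each later centre is the average displacement in the preceding round.

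When the conclusions of Lemma 3 hold, all these rounds are valid. They use at most $\delta n/2$ copies and produce a final centre $c$ with $|z-c|\le R_*/8$. This centre is kept from now on.

*Phase 2: unequal precision.* This phase is omitted if $s=0$. Let $A$ be a large fixed integer, and put
$$
\ell=Ak,\qquad\rho^2=\frac{2\ell}{sn},\qquad\epsilon^2=\frac{R_*^2}{\rho^2}=\frac s{2\delta A}.
$$
First wait for $\ell$ counts at $c+\rho$, and then for $\ell$ counts at $c-\rho$. The expected duration is at most $sn/(\lambda(1-\epsilon/8)^2)$. For large $A$ and $n$, Bernstein's inequality bounds the duration by $(s+\delta/2)n$, except with probability exponentially small in $k$.

Next we construct a deformed polygon. For large $A$, the function
$$
g(\zeta)=e^{-\ell\epsilon^2\zeta^2}(1-\epsilon^2\zeta^2)^{-\ell}
$$
satisfies $|\log g|\le256\ell\epsilon^4\le k/10$ on $|\zeta|\le4$. Its Taylor coefficients therefore obey $|g_i|\le e^{k/10}4^{-i}$. Define the polynomial
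$$
\mathcal P(\zeta)=\sum_{i<k}g_i\zeta^i-\zeta^k .
$$
For $|\zeta|\ge2$, the sum has modulus at most $2e^{k/10}2^{-k}|\zeta|^k<|\zeta|^k$. For $|\zeta|\le1/2$, we have $|\mathcal P-g|\le2^{1-k}$, and so
$$
|\mathcal P/g-1|\le2e^{-k/2}. \tag{D2}
$$
All $k$ roots $\omega_i$ of $\mathcal P$, counted with multiplicity, thus lie in $1/2<|\omega|<2$.

Wait for one count at each point $c+R_*\omega_i$. These points are at least $3R_*/8$ from $z$, so each mean waiting time is below $7.5/R_*^2$. The round lasts at most $8\delta n$ copies, again except with exponentially small probability. The first two phases together use at most $(s+9\delta)n$ copies.

*Phase 3: using the remaining copies.* While $\nu>n^{2/3}$ copies remain, run a polygon round with centre $c$ and radius $\sqrt{k/(\delta\nu)}$. This radius is at least $R_*$, so the round is valid. By Lemma 3 it uses between $\delta\nu/2$ and $3\delta\nu/2$ copies. The phase therefore ends after $O(\log n)$ rounds.

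The mode aborts, with estimate $0$, as soon as any duration falls outside its stated range. A mode that has finished or aborted is held at $\beta=0$, and its further counts are ignored. All displacements are $O(r\sqrt{\log n})$, so Lemma 2 applies.

Let $\mathcal S$ be the event that all the conclusions above hold in every mode. For large $C_0$, we have $\mathbb P(\mathcal S^c)\le n^{-10}$. Active modes record $O(k\log n)$ counts. Inactive modes record $O(n^{2/3}r^2)+o(1)=O(1)$ counts in expectation. By (2), $\mathbb E_\theta N=O(\log^2n)$.

### 4. Cancellation

For a complex variable $w$, consider the product $\prod(w-\beta_t)$ over the counts of one active mode. Each polygon round contributes a constant times $1-\zeta^k$, in its own coordinate $\zeta$. With $\zeta=(w-c)/R_*$, Phase 2 contributes a constant times
$$
(1-\epsilon^2\zeta^2)^\ell\,\mathcal P(\zeta)=e^{-sn(w-c)^2/2}\,\frac{\mathcal P(\zeta)}{g(\zeta)}.
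$$
By (D2) and Cauchy's estimates, the first two derivatives of $\log(\mathcal P/g)$ are $O(e^{-k/2})$ on $|\zeta|\le1/8$. The same holds for $\log(1-\zeta^k)$.

Take two logarithmic derivatives of the product at $w=z$. On $\mathcal S$ this gives
$$
\sum_{\rm counts}\frac1{\beta_t-z}=sn(z-c)+O(1),\qquad\sum_{\rm counts}\frac1{(\beta_t-z)^2}=sn+O(1). \tag{D3}
$$

### 5. The estimator and its risk

If the mode finishes after $\tau$ copies, define $\hat z$ by the real-linear equation
$$
\tau\hat z+sn\,\overline{(\hat z-c)}=\sum_{t\le\tau}\beta_t .
$$
It has a unique solution, since $\tau\ge n-n^{2/3}>sn$.

For the analysis, we also stop at an abort, or when a new centre misses the accuracy stated in Lemma 3. For fixed $z$, this makes $\tau$ a stopping time that agrees with the finishing time on $\mathcal S$. For $t\le\tau$ we have $n^{-1/2}\le|\beta_t-z|\le2b$. Thus all the quantities below are polynomially bounded, and the contribution of $\mathcal S^c$ is negligible.

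Let $U$ be the martingale (3) stopped at $\tau$. Orthogonality of its increments gives
$$
\mathbb E|U|^2=\mathbb E\sum_{t\le\tau}|\beta_t-z|^2(p_t^{-1}-1)=n+O(n^{2/3}).
$$
Since $\mathbb E[\xi_t/p_t^2\mid\text{past}]=1/p_t$, (D3) also gives
$$
\mathbb EU^2=\lambda^{-2}\,\mathbb E\,\overline{\sum_{\rm counts}(\beta_t-z)^{-2}}+O(nb^2)=sn+O(n^{2/3}).
$$
Counts in different modes are mutually exclusive, so the corresponding factors $1-\xi_t/p_t$ have conditional covariance $-1$. All covariances between the martingales of different modes are therefore $O(nb^2)=O(\sqrt n)$.

On $\mathcal S$, equations (2), (3) and (D3) give
$$
\tau(\hat z-z)+sn\,\overline{(\hat z-z)}=U+O(\sqrt{\log n}).
$$
Taking real and imaginary parts, and using $\tau=n(1+O(r))$, we find
$$
n\,\mathbb E(\operatorname{Re}(\hat z-z))^2=\frac1{2(1+s)}+O(r),\qquad n\,\mathbb E(\operatorname{Im}(\hat z-z))^2=\frac1{2(1-s)}+O(r).
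$$
All other rescaled second moments, within or between modes, are $O(r)$.

Up to $O(r)$, this matrix is the inverse of the quadratic form in (D1). Apply the inverse of the linear map $\theta\mapsto(\langle f_j|v\rangle)_j$ to $\hat z$. We obtain an estimate of a smooth function $\theta+O(|\theta|^2)$ with rescaled error matrix $V+O(r)$. The opening remark of Appendix C completes the proof. ∎

## Appendix E: Proof of Proposition 1

Fix $\epsilon_0=1/(200\sqrt d)$. Measure $O(\log n)$ copies in a fixed informationally complete family of bases. By Hoeffding's inequality, this gives a reference vector for which the $d-1$ amplitudes satisfy $|z|\le\epsilon_0$, except with probability $n^{-10}$.

Apply Lemma 2 with $b=1/10$, so that $\lambda\ge0.95$. In each mode run halving polygon rounds as in Phase 1. Start from radius $8\epsilon_0$ and stop after the first round with radius at most $r/d$. Hold each finished mode at its last centre, and abort the scheme with an arbitrary estimate if a duration leaves its range. Throughout, $|\beta|\le16\epsilon_0\sqrt d<b$.

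By Lemma 3, a fixed allocation of $O(n^{2/3}\log n)$ copies suffices, with failure probability at most $n^{-9}$. The rounds use $O(\log^2n)$ counts, and finished modes add $O(\log n)$ in expectation. On success, the resulting reference is within Fubini-Study distance $r/8$ of the true state. Failure contributes negligibly to the risk and to the expected counts.

For (b), parametrise the states by their amplitudes $z$ about the new reference. The infidelity is at most $|\hat z-z|^2$, and the Holevo bound for this loss is $d-1$ [1]. Apply Theorem 3 to the remaining copies. By unitary invariance, its constants do not depend on the reference. The copies spent on localisation add $O(n^{-1/3}\log n)$ to the rescaled risk.

For (a), replace the new reference by the nearest point of the closed arc. The true angle is then within $r$ of it. Apply Theorem 2 with $F=4$ and budget $K-O(\log^2n)$. Localisation adds $O(n^{-1/3}\log n)=o(1/K)$ to the rescaled risk, which proves the upper bound. Theorem 1, applied at $\theta=0$, gives the matching lower bound. ∎
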